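\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Unconditional Space--Time Lower Bounds for\\ Hyperplane Distance Depth and Euclidean Shortest Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperplane distance depth (HDD) of a point relative to $n$ points in $\R^d$ can be evaluated in logarithmic time from a data structure of size $O(n^{d^2})$. Durocher and Mashghdoust asked how far this size can be reduced. We prove that every data structure with space $S$ and query time $t$ satisfies $(S+1)t \geq \binom{n}{d}/52$. With linear space, query time $\Omega(n^{d-1})$ is therefore necessary, and we show that $O(n^{d-1/d})$ suffices. The lower bound is unconditional. It holds on the real RAM with unlimited preprocessing, randomization and the floor function, for yes/no queries, and, when $d$ is fixed, for inputs with $O(\log n)$-bit coordinates. The same method shows that exact two-point shortest path queries in a polygonal domain, and exact distance queries in a weighted unit-disk graph, need space $\Omega(n^2/t^3)$. To our knowledge these are the first unconditional superlinear space bounds for either problem. For queries between vertices in polylogarithmic time they are optimal up to polylogarithmic factors.
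\end{abstract}

\section{Introduction}
A depth measure ranks points by how central they are within a data set. Since one data set is usually compared with many query points, the cost of a depth measure depends on how well the data can be preprocessed. Durocher and Mashghdoust \cite{DM} introduced \emph{hyperplane distance depth} (HDD), the sum of the distances from a query point to all hyperplanes spanned by a set $P$ of $n$ points in $\R^d$. They answer HDD queries in logarithmic time using $O(n^{d^2})$ space, and their first open question asks for more economical data structures.

The input consists of only $dn$ numbers, so no counting argument excludes linear space together with logarithmic query time. This difficulty is common to static geometric data structures. Polynomial lower bounds for them usually restrict what may be stored, as in the semigroup model, or rest on a conjecture. The upper bounds, on the other hand, are stated for the real RAM, where a memory cell may hold any real number.

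We prove polynomial lower bounds for the real RAM itself. Write $S$ for the space and $t$ for the query time.
\begin{itemize}
\item HDD queries require $(S+1)t\geq \binom nd/52$ (Theorem~\ref{thm:hdd}). For fixed $d$, polylogarithmic query time thus needs space $n^{d-o(1)}$. For $n=2d$, space or query time must be exponential in $d$. With linear space, the best query time lies between $\Omega(n^{d-1})$ and $O(n^{d-1/d})$ (Theorem~\ref{thm:upper}).
\item For the line distance depth proposed in \cite{DM}, with $d\geq3$, no amount of space improves on direct evaluation (Theorem~\ref{thm:flats}).
\item Two-point shortest path queries among polygonal obstacles, and distance queries in weighted unit-disk graphs, require $S=\Omega(n^2/t^3)$ for $t\leq n^{1/3}$ (Theorem~\ref{thm:paths}). For obstacles, a quadratic bound was previously known only under a conjecture \cite{BMS}.
\end{itemize}

These bounds concern exact answers, and they share one proof. Each answer is a sum of square roots. If $m$ queries can be answered quickly from $S$ stored reals, then the vector of their answers lies on an algebraic variety of dimension at most $S$ and small degree. Changing the signs of the square roots keeps the vector on this variety. For well-chosen queries, the sign changes produce more points than such a variety can hold.

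\section{Related Work}
We recall the three query problems, and then the earlier work on lower bounds.

\begin{definition}[Hyperplane Distance Depth \cite{DM}]
Let $P$ be a set of $n$ points in general position in $\R^d$, and let $H_P$ be the set of the $N=\binom nd$ hyperplanes that they span. The HDD of $q\in\R^d$ is $D_P(q)=\sum_{h\in H_P}\dist(q,h)$.
\end{definition}
The function $D_P$ is affine on each cell of the arrangement of $H_P$. The data structure of \cite{DM} stores one affine function per cell. We know of no earlier lower bound for HDD queries.

\begin{definition}[Two-Point Shortest Path Query \cite{CM}]
Given two points of a polygonal domain with $n$ vertices, the query asks for the Euclidean length of a shortest path between them inside the domain.
\end{definition}
Linear space and logarithmic time suffice for a polygon without holes \cite{GH}, and near-linear space suffices for approximate answers \cite{Thorup}. For exact answers in logarithmic time, Chiang and Mitchell \cite{CM} used $O(n^{11})$ space. De Berg, Miltzow and Staals \cite{BMS} reduced this to $O(n^{10+\varepsilon})$, and to $O(n^{4+\varepsilon})$ for query points on the boundary; see also \cite{Wang}. They note the absence of nontrivial space lower bounds, and they prove a quadratic one for polylogarithmic query time under a conjecture on the integer version of Hopcroft's problem.

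\begin{definition}[Weighted Unit-Disk Graph]
The vertices are $n$ points in the plane. Two points at distance at most $1$ are joined by an edge whose weight is that distance. A query asks for the distance in the graph between two vertices.
\end{definition}
For fixed $\varepsilon$, linear space gives $(1+\varepsilon)$-approximate answers in constant time \cite{BGW}. Planar graphs even have exact oracles with $n^{1+o(1)}$ space and polylogarithmic query time \cite{planar}. Theorem~\ref{thm:paths} shows that weighted unit-disk graphs do not.

Polynomial trade-offs are known for simplex range searching in the semigroup model \cite{Ch89}, for a specially constructed range counting problem in the group model \cite{GPRW}, and for succinct data structures \cite{GM}. In the cell-probe model, the known bounds for explicit problems with polynomially many queries and linear space are logarithmic \cite{DGW}.

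Our tools come from algebraic complexity. Shamos and Yuval \cite{SY} counted branches of algebraic functions to show that the mean interpoint distance takes $\Omega(n^2)$ square roots to compute. Bajaj \cite{Bajaj} applied Galois theory to the Fermat--Weber point. Neither argument allows for preprocessing. The idea of defeating arbitrary stored constants by placing all conjugates of an algebraic vector on a variety of small degree is due to Strassen \cite{Strassen} and Heintz and Sieveking \cite{HSi}, who used it for polynomial evaluation; see also \cite{BH}, \cite[Chapter~9]{BCS} and the elusive functions of Raz \cite{Raz}. Our count of points on a variety is a variant of one by Heintz and Schnorr \cite{HSc}. The use of grid lines to obtain many edge-disjoint shortest paths is due to Coppersmith and Elkin \cite{CE}. What we add is a criterion that applies these ideas to adaptive, randomized data structures, and the geometric instances that satisfy it.

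\section{Results}
We first fix the model and prove a general lower bound. We then apply it to each query problem.

\subsection{Definitions}

\begin{definition}[Real RAM Data Structure]\label{def:model}
The machine has integer cells and real cells. In one step it may copy a cell, apply $+,-,\times,/$ or $\sqrt{\ \cdot\ }$ to real cells, compare two real cells, load an integer into a real cell, round a real down to an integer, flip a coin, or apply an arbitrary function to its integer memory. Preprocessing is an arbitrary procedure that may flip finitely many coins. It leaves an integer memory of any finite size and a tuple $\theta\in\R^S$, which includes any real constants of the query program. We call $S$ the \emph{real space}. The input coordinates are also available and are not counted in $S$. Every query starts from this same memory.
\end{definition}

A real RAM data structure of size $S$ in the usual sense has real space $O(S)$.

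\begin{definition}[Threshold Query]
Let $y(q)$ be the value asked for by a query $q$. A \emph{threshold query} consists of $q$ and a rational number $z$, given in a real cell, and asks whether $y(q)\leq z$. A data structure has \emph{query time} $t\geq1$ if it answers each threshold query correctly within $t$ steps with probability at least $2/3$, taken over all coin flips.
\end{definition}

A data structure that returns $y(q)$ answers threshold queries with one more comparison, so our lower bounds apply to it too. Throughout, $K$ is a subfield of $\R$ that contains the input coordinates.

\begin{definition}[Certificate]
A real number $y$ is \emph{$t$-certified} by $\theta\in\R^S$ if there is a finite system of equations over $K$, in variables $\Theta_1,\dots,\Theta_S$, $Y$ and $Z_1,Z_2,\dots$, with two properties. First, at most $t$ equations are quadratic and the others are linear. Second, after the substitution $\Theta=\theta$, the system has an isolated complex solution with $Y=y$.
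\end{definition}

\begin{definition}[Staircase]
Let $(g_e)$ be a finite family of positive elements of $K$. An index $e$ is \emph{private} if $\sqrt{g_e}\notin K(\sqrt{g_f}:f\neq e)$. The numbers
\[
y_i=\sum_e a_{ie}\sqrt{g_e}\qquad(1\leq i\leq m,\ a_{ie}\in K)
\]
form a \emph{staircase of step $L\geq 1$} if there are sets $E_1,\dots,E_m$, each of $L$ private indices, such that $a_{ie}\neq0$ for $e\in E_i$, and $a_{ie}=0$ for $e\in E_j$ with $j>i$.
\end{definition}

The sets $E_i$ are disjoint, and every subsequence of a staircase is a staircase.

\subsection{Properties of Fast Queries}

\begin{lemma}\label{lem:cert}
Suppose a data structure has query time $t$, and let $q$ be a query with coordinates in $K$. With probability at least $1/3$, the value $y(q)$ is $t$-certified by the stored tuple $\theta$.
\end{lemma}
\begin{proof}
Put $y=y(q)$ and fix all coin flips. Run the machine for at most $t$ steps with the threshold $z=y$, even if $y$ is irrational. We regard a division or square root as beginning with a sign test of the divisor or radicand. An illegal operation aborts the run, and $\sqrt0$ is obtained by loading $0$. Each decision that depends on real cells is then a sign test or a rounding of some real quantity.

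View this quantity as a function $\varphi(z)$ of the threshold. Call the decision \emph{critical} if $\varphi$ is not constant near $y$ and $\varphi(y)=c$, where $c=0$ for a sign test and $c\in\Z$ for a rounding. By induction on the steps, the following holds up to the first critical decision. All real $z$ close enough to $y$ lead to the same instructions and the same integer memory, and each real cell holds a function of $z$ that extends holomorphically to a complex neighbourhood of $y$.

Suppose there is a critical decision, and take the first one. Represent the threshold by $Y$, the stored reals by $\Theta$, and each real value computed so far by a new variable $Z_j$. Integers and the coordinates of the input and of $q$ are constants in $K$. Each operation gives an equation
\[
Z_j=A,\qquad Z_j=A\pm B,\qquad Z_j=AB,\qquad Z_jB=A\qquad\text{or}\qquad Z_j^2=A,
\]
where $A$ and $B$ are earlier variables or constants. At most $t$ of these equations are quadratic. Set $\Theta=\theta$. The divisors and radicands in these equations are nonzero in the actual run. Hence, near the values of that run, each equation determines $Z_j$ from the earlier variables, and the complex solutions form the graph of a holomorphic function of $Y$. Add the linear equation stating that the tested quantity equals $c$. On the graph it reads $\varphi(Y)=c$, and $y$ is an isolated root because $\varphi$ is not constant. So $y$ is $t$-certified.

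Suppose instead that there is no critical decision. Then the outcome after $t$ steps is the same for all $z$ near $y$. Fix rational sequences $z_j^-<y<z_j^+$ that converge to $y$. For all large $j$, the machine fails on $z_j^-$ or on $z_j^+$. For each $j$, such a failure has probability at most $2/3$. By Fatou's lemma, the present case has probability at most $2/3$.
\end{proof}

The \emph{degree} of a complex affine variety is the sum of the degrees of its irreducible components. We use two standard facts \cite{Heintz}, \cite[Chapter~8]{BCS}. The first is the B\'ezout inequality $\deg(V\cap V')\leq\deg V\cdot\deg V'$. The second is that the closure of a linear image of $V$ has degree at most $\deg V$ and dimension at most $\dim V$.

\begin{theorem}\label{thm:stair}
Let $y_1,\dots,y_m$ be a staircase of step $L$, and let $\theta\in\R^S$. If every $y_i$ is $t$-certified by $\theta$, then $mt\geq(m-S)L$. Consequently, if $t\leq L/2$, then at most $2S$ members of any staircase of step $L$ are $t$-certified by $\theta$.
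\end{theorem}
\begin{proof}
Put $B=2^L$. Let $X\subset\C^m$ consist of the vectors obtained from $y=(y_1,\dots,y_m)$ by changing the signs of any of the roots $\sqrt{g_e}$ with $e\in E_1\cup\dots\cup E_m$. For each private $e$, some automorphism of $\C$ fixes $K$, negates $\sqrt{g_e}$ and fixes all the other roots. So every point of $X$ has the form $\sigma(y)$, where $\sigma$ is an automorphism of $\C$ that fixes $K$.

The $i$th coordinate depends only on the signs chosen on $E_1\cup\dots\cup E_i$. Once the signs on $E_1\cup\dots\cup E_{i-1}$ are fixed, the $B$ choices on $E_i$ give $B$ different values, since a coincidence would be a $K$-linear relation among private roots. By induction, the first $i$ coordinates determine the signs on $E_1\cup\dots\cup E_i$. Hence $|X|=B^m$, and among points of $X$ that agree in their first $i-1$ coordinates, the $i$th coordinate takes at most $B$ values.

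We claim that every irreducible variety $U\subseteq\C^m$ satisfies
\begin{equation}\label{eq:count}
|U\cap X|\leq \deg U\cdot B^{\dim U}.
\end{equation}
This is clear if $U$ is a point. Otherwise let $i$ be the first coordinate that is not constant on $U$. Then $U\cap X$ is covered by at most $B$ hyperplanes of the form $x_i=c$. Each of them cuts $U$ in components of dimension $\dim U-1$ and total degree at most $\deg U$. Induction on the dimension gives \eqref{eq:count}.

Now combine the $m$ certificates, sharing the variables $\Theta$ and keeping all other variables separate. Their complex solution set $V$ is defined over $K$, and $\deg V\leq2^{mt}$ by the B\'ezout inequality. It contains a point $v$ whose $Y$-coordinates are $y$ and which is isolated in $V\cap\{\Theta=\theta\}$. Imposing $S$ equations lowers the local dimension by at most $S$. So $v$ lies on a component of $V$ of dimension at most $S$.

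An automorphism of $\C$ that fixes $K$ permutes the components of $V$ and preserves their dimensions. Therefore $X$ is covered by the projections, onto the $Y$-coordinates, of the components of dimension at most $S$. Applying \eqref{eq:count} to the closures of these projections gives
\[
2^{Lm}=|X|\leq 2^{mt}\,2^{LS},
\]
which is the first assertion. For the second, apply the first to the subsequence of certified members. If it has length $m'$, then $m'L/2\geq(m'-S)L$, so $m'\leq 2S$.
\end{proof}

\subsection{Finding Private Roots}

\begin{lemma}\label{lem:private}
Let $K$ be the fraction field of a unique factorization domain that contains every $g_e$. If some prime element divides $g_e$ exactly once and divides no other $g_f$, then $e$ is private.
\end{lemma}
\begin{proof}
If $e$ is not private, then by Kummer theory $g_e\prod_{f\in F}g_f$ is a square in $K$ for some set $F\not\ni e$. But the given prime divides this product exactly once.
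\end{proof}

The next lemma provides such primes for random inputs with small integer coordinates. Here $\pi$ denotes a prime number.

\begin{lemma}\label{lem:sieve}
For every $c\geq1$ there is a constant $C$ such that the following holds for all large $n$. Consider a family of at most $n^c$ integer polynomials, each involving at most $c$ variables. Suppose that, for every prime $\pi>n$ with $\pi\equiv1\pmod4$, independent uniform residues modulo $\pi^2$ for the variables have these properties:
\begin{enumerate}
\item[(i)] each member is divisible by $\pi$ but not by $\pi^2$ with probability at least $1/(4\pi)$;
\item[(ii)] any two members are both divisible by $\pi$ with probability at most $c/\pi^2$.
\end{enumerate}
Choose the variables independently and uniformly from $\{0,\dots,M-1\}$, where $M\geq n^C$. Then, for each member $g$, with probability at least $9/10$ some prime divides the value of $g$ exactly once and divides the value of no other member.
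\end{lemma}
\begin{proof}
Let $\Pi$ be the set of primes $\pi\equiv1\pmod 4$ in $(n^{c+1},n^A]$. By Mertens' theorem for arithmetic progressions, $\sum_{\pi\in\Pi}1/\pi$ tends to $\frac12\ln\frac{A}{c+1}$. Fix $A$ so that this limit exceeds $80$, and put $C=7A$. The joint distribution of any $2c$ variables modulo an integer at most $n^{4A}$ is within total variation distance $O(n^{-3A})$ of uniform.

Let $R$ count the primes of $\Pi$ that divide $g$ exactly once. By (i), its mean $\mu$ is at least $20$ for large $n$. By the Chinese remainder theorem, the events for two different primes have covariance $O(n^{-3A})$. There are at most $n^{2A}$ pairs of primes, so the variance of $R$ is at most $\mu+o(1)$. Chebyshev's inequality gives $\Pr[R=0]\leq1/20+o(1)$. By (ii), the probability that some prime of $\Pi$ divides both $g$ and another member is at most
\[
n^c\sum_{\pi\in\Pi}\left(\frac{c}{\pi^2}+O(n^{-3A})\right)=o(1).\qedhere
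\]
\end{proof}

\subsection{HDD Queries}
For a set $T=\{p_1,\dots,p_d\}$ of $d$ input points, let $w_T$ be the generalized cross product of $p_2-p_1,\dots,p_d-p_1$. Put $b_T=w_T\cdot p_1$ and $g_T=\|w_T\|^2$. The hyperplane $h_T$ spanned by $T$ satisfies
\[
\dist(q,h_T)=|w_T\cdot q-b_T|/\sqrt{g_T}.
\]
We regard $g_T$ as an integer polynomial in the input coordinates. It is $((d-1)!)^2$ times the squared $(d-1)$-volume of the simplex on $T$.

\begin{lemma}\label{lem:gram}
Let $d\geq2$. The polynomials $g_T$ are irreducible over $\Q$ and pairwise coprime. For fixed $d$, they satisfy the hypotheses of Lemma~\ref{lem:sieve} for some $c=c(d)$ and all large $n$.
\end{lemma}
\begin{proof}
Suppose $g_T=F_1F_2$. Take $p\in T$, and give the other points affinely independent real values. Then $g_T$ becomes a positive multiple of the squared distance from $p$ to a flat of codimension $2$. This quadratic does not vanish on any hyperplane, so it is irreducible over $\R$. Hence $p$ cannot occur in both $F_1$ and $F_2$. If neither factor is constant, choose a point $p$ that occurs in $F_1$ and a point $p'$ that occurs in $F_2$, and substitute $p'=p$. Both factors remain nonzero, yet $g_T$ becomes zero. So $g_T$ is irreducible. Different sets $T$ involve different sets of variables, so the $g_T$ are pairwise coprime.

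Two fixed coprime integer polynomials in $D$ variables have $O(\pi^{D-2})$ common zeros modulo $\pi$. Indeed, they remain coprime modulo all large primes, and \cite[Lemma~1]{LW} applies. Up to renaming variables there are at most $d$ pairs $g_T,g_{T'}$. This proves (ii).

For (i), the differences $p_j-p_1$ are independent and uniform in $(\Z/\pi^2)^d$. With probability at least $1-\sum_{j\geq2}\pi^{-j}\geq1/2$ they are linearly independent modulo $\pi$, which means that $w=w_T\not\equiv0\pmod\pi$. Condition on this event. Applying $G\in SL_d(\Z/\pi^2)$ to the differences preserves their distribution and replaces $w$ by $(G^{-1})^{\top}w$. The group is transitive on the vectors that are nonzero modulo $\pi$, so $w$ is uniform among them.

Since $\pi\equiv1\pmod4$, there is an $\iota$ with $\iota^2=-1$ in $\Z/\pi^2$. In the coordinates $a=w_1+\iota w_2$, $b=w_1-\iota w_2$, $w_3,\dots,w_d$, we have $g_T=ab+w_3^2+\dots+w_d^2$. With probability at least $1-1/\pi$, the coordinate $a$ is a unit. In that case $b$ is uniform and independent of the other coordinates, so $g_T$ is uniform modulo $\pi^2$. The probability in (i) is thus at least $\frac12(1-\frac1\pi)\frac{\pi-1}{\pi^2}\geq\frac1{4\pi}$.
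\end{proof}

\begin{theorem}\label{thm:hdd}
Let $n>d\geq2$. For almost every set $P$ of $n$ points in $\R^d$, every data structure for $D_P$ with real space $S$ and query time $t$ satisfies
\[
(S+1)\,t\ \geq\ \frac1{52}\binom nd .
\]
For fixed $d$ and large $n$, the same holds for some $P$ in general position whose coordinates are integers of $O(\log n)$ bits.
\end{theorem}
\begin{proof}
Call $P$ \emph{regular} if it is in general position, the first coordinate $w_{T,1}$ of each $w_T$ is nonzero, and the numbers $\tau_T=b_T/w_{T,1}$ are distinct. The hyperplane $h_T$ meets the first coordinate axis at $\tau_Te_1$. If $T\neq T'$, then sliding a point of $T\setminus T'$ along this axis changes $\tau_T$ but not $\tau_{T'}$. So $P$ is regular whenever its coordinates avoid the zeros of $n^{O(d)}$ nonzero integer polynomials of degree $O(d)$.

For almost every $P$, the coordinates are algebraically independent over $\Q$. Then $P$ is regular, and the field $K$ that the coordinates generate is the fraction field of a polynomial ring. By Lemmas~\ref{lem:private} and~\ref{lem:gram}, every $T$ is private.

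For the integer version, take $K=\Q$ and draw the coordinates from $\{0,\dots,M-1\}$, where $M$ is a sufficiently large fixed power of $n$. By the Schwartz--Zippel lemma, $P$ is regular with probability $1-o(1)$. By Lemmas~\ref{lem:sieve} and~\ref{lem:gram} and Markov's inequality, with probability at least $4/5$ half of the values $g_T$ have a prime as in Lemma~\ref{lem:private}. In both versions we therefore have a regular $P$ with at least $N/2$ private sets $T$.

Put $c_T=|w_{T,1}|/g_T$, a nonzero element of $K$. Since $|x|=-x+2\max(x,0)$, there are real numbers $\lambda,\mu$ such that, for all $\tau$,
\begin{equation}\label{eq:axis}
D_P(\tau e_1)=\sum_Tc_T\sqrt{g_T}\,|\tau-\tau_T|
=\lambda\tau+\mu+2\sum_{T:\ \tau_T<\tau}c_T(\tau-\tau_T)\sqrt{g_T}.
\end{equation}
Let $L=2t$ and $m=\lfloor N/(2L)\rfloor$. Sort the private sets by $\tau_T$, and cut the first $mL$ of them into consecutive blocks $E_1,\dots,E_m$ of size $L$. Choose a rational $r_i$ that is larger than $\tau_T$ for all $T\in E_i$ and smaller than $\tau_T$ for all $T$ in later blocks. By \eqref{eq:axis}, the numbers
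\[
y_i=D_P(r_ie_1)-\lambda r_i-\mu\qquad(1\leq i\leq m)
\]
form a staircase of step $L$.

If $\theta$ $t$-certifies $D_P(r_ie_1)$, then a linear change of the variable $Y$ shows that $(\theta,\lambda,\mu)$ $t$-certifies $y_i$. By Lemma~\ref{lem:cert}, the expected number of such $i$ is at least $m/3$. By Theorem~\ref{thm:stair}, this number never exceeds $2(S+2)$. Hence $m\leq6S+12$, and
\[
N<2L(m+1)\leq4t(6S+13)\leq52\,(S+1)\,t.\qedhere
\]
\end{proof}

\subsection{Line Distance Depth}
Replacing hyperplanes by $k$-dimensional flats gives Fermat--Weber depth for $k=0$ and the line distance depth of \cite{DM} for $k=1$. The argument of Shamos and Yuval \cite{SY}, adapted to our model, shows that HDD is the only member of this family for which preprocessing helps.

\begin{theorem}\label{thm:flats}
Let $0\leq k\leq d-2$, and let $\mathcal F$ be the set of $k$-flats spanned by a finite set $P\subset\R^d$. Every data structure for $q\mapsto\sum_{F\in\mathcal F}\dist(q,F)$ has query time at least $|\mathcal F|$, whatever its space.
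\end{theorem}
\begin{proof}
Preprocessing has countably many outcomes. So the input coordinates and all reals that might be stored generate a countable field $K_0$. Choose $q$ with coordinates algebraically independent over $K_0$, and put $K=K_0(q)$. The polynomials $\dist(q,F)^2\in K_0[q]$ are irreducible, because they are quadratics whose real zero sets have codimension at least $2$. Their zero sets differ, so they are pairwise coprime. By Lemma~\ref{lem:private}, the answer to $q$ is a staircase with one member and step $|\mathcal F|$. By Lemma~\ref{lem:cert}, it is $t$-certified by some tuple with entries in $K$, and hence by the empty tuple. Theorem~\ref{thm:stair} with $m=1$ and $S=0$ gives $t\geq|\mathcal F|$.
\end{proof}

\subsection{Shortest Path Queries}
We now construct instances in which many shortest paths have many edges of their own. Let $2\leq\ell\leq k$ be integers and put $W=4k$. Let $M$ and $\epsilon$ be powers of two, with $k^{-5}/1000\leq\epsilon<k^{-5}/500$. For $0\leq i\leq\ell$ and $0\leq j\leq2k+1$, choose $\xi_{ij}\in\{0,\dots,M-1\}$ and define the \emph{site}
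\[
s_{ij}=\bigl(Wi,\ j+\epsilon(i^2+\xi_{ij}/M)\bigr).
\]
Each site lies at most $\eta=2\epsilon k^2$ above the grid point $(Wi,j)$. The sites with the same $i$ form a \emph{column}. We use the sites in two ways.
\begin{itemize}
\item The graph $\mathcal G$ joins two sites if they are at distance at most $6k$. Sites in the same column or in consecutive columns are adjacent, and no others are. After scaling, $\mathcal G$ is a weighted unit-disk graph.
\item The domain $\mathcal D$ is a large rectangle with one triangular hole for each $0\leq i\leq\ell$ and $0\leq j\leq2k$. The corners of this hole are $s_{ij}$, $s_{i,j+1}-(0,\epsilon)$ and $(Wi+\epsilon,\,j+\frac12)$. Each column thus becomes a wall, with a gap of length $\epsilon$ just below each site $s_{i1},\dots,s_{i,2k}$.
\end{itemize}
Both have at most $13k\ell$ vertices. For integers $1\leq a\leq k$ and $1\leq b\leq k/\ell$, the \emph{track} $(a,b)$ is the polygonal path through the sites $v_i=s_{i,a+bi}$, $0\leq i\leq\ell$. An edge of a track determines $b$ and then $a$, so different tracks share no edge.

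\begin{lemma}\label{lem:track}
For every choice of the $\xi_{ij}$, each track is a shortest path both in $\mathcal G$ and in $\mathcal D$.
\end{lemma}
\begin{proof}
The edges of a track have slopes in $(0,1)$. These slopes increase strictly, because each second difference of the heights is $\epsilon(2+(\xi-2\xi'+\xi'')/M)>0$, where $\xi,\xi',\xi''$ belong to three consecutive sites of the track. The track is clearly a path in $\mathcal G$. It also lies in $\mathcal D$: it leaves $v_i$ with slope in $(0,1)$, the lower side of the hole above $v_i$ has slope greater than $1$, and the holes below lie entirely lower than $v_i$.

Let $\gamma$ be any path from $z_0=v_0$ to $z_\ell=v_\ell$. For $0<i<\ell$, let $z_i$ be the last point of $\gamma$ on the line $x=Wi$. These points occur in order along $\gamma$. In $\mathcal G$, the point $z_i$ is a site. In $\mathcal D$, it is not in the relative interior of the vertical side of a hole, since $\gamma$ continues to the right of the line. As $1\leq a+bi\leq2k$, one of two cases holds.

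\emph{Case 1: some $z_i$ has height differing from $a+bi$ by at least $1/2$.} Let $\bar v_0=(0,a)$ and $\bar v_\ell=(W\ell,a+b\ell)$. The segment $\bar v_0\bar v_\ell$ has length $R\leq5k^2$ and slope at most $1/4$. So $z_i$ is at distance at least $1/4$ from the line through this segment, and
\[
\|z_i-\bar v_0\|+\|\bar v_\ell-z_i\|\geq\sqrt{R^2+1/4}\geq R+\frac1{8R+2}\geq R+\frac1{42k^2}.
\]
Thus $\gamma$ has length at least $R+1/(42k^2)-2\eta$, while the track has length at most $R+2\ell\eta$. Since $(2\ell+2)\eta\leq8\epsilon k^3<1/(42k^2)$, the track is shorter.

\emph{Case 2: every $z_i$ equals $v_i-(0,\delta_i)$ for some $0\leq \delta_i\leq\epsilon$.} Let $u_i$ be the unit vector from $v_{i-1}$ towards $v_i$. The length of $\gamma$ is at least
\[
\sum_{i=1}^{\ell}u_i\cdot(z_i-z_{i-1})
=\sum_{i=1}^{\ell}\|v_i-v_{i-1}\|+\sum_{i=1}^{\ell-1}(u_{i+1}-u_i)\cdot(0,\delta_i).
\]
The slopes increase, so every term of the last sum is nonnegative. Hence $\gamma$ is at least as long as the track.
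\end{proof}

\begin{theorem}\label{thm:paths}
For all large $n$ and all $1\leq t\leq n^{1/3}$, there are a polygonal domain and a weighted unit-disk graph, each with at most $n$ vertices and with rational coordinates of $O(\log n)$ bits, on which every data structure for distances between vertices with query time $t$ has real space $S=\Omega(n^2/t^3)$.
\end{theorem}
\begin{proof}
Use the construction above with $\ell=4t$ and $k=\lfloor n/(13\ell)\rfloor$. For large $n$ we have $\ell\leq k$. Take $K=\Q$, and scale the plane by $\Lambda=M/\epsilon$, which is a power of two. Rational scaling affects neither privacy nor the staircase property. The squared length of a track edge $e$ is now
\[
g_e=(W\Lambda)^2+(\beta_e+\xi'-\xi)^2,
\]
where $\beta_e$ is an integer and $\xi,\xi'$ belong to the two ends of $e$.

We check the hypotheses of Lemma~\ref{lem:sieve} with $c=4$. There are at most $n^2$ edges. A prime $\pi>n$ does not divide $W\Lambda$. If $\pi\equiv1\pmod4$, then $u^2+(W\Lambda)^2$ has two simple roots modulo $\pi$, and each has exactly one lift to a root modulo $\pi^2$. So the probability in (i) is $2(\pi-1)/\pi^2$. For two different edges, the two differences $\xi'-\xi$ are independent and uniform. So the probability in (ii) is $4/\pi^2$.

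Choose the $\xi_{ij}$ at random, with $M$ the least power of two that is at least $n^C$. By Lemmas~\ref{lem:private} and~\ref{lem:sieve}, each edge is private with probability at least $9/10$. By Markov's inequality, each track has at least $\ell/2=2t$ private edges with probability at least $4/5$. Fix an outcome in which this holds for at least half of the tracks. The number $m$ of these tracks satisfies
\[
m\geq\tfrac12\,k\lfloor k/\ell\rfloor=\Omega(n^2/t^3).
\]
By Lemma~\ref{lem:track}, their lengths are the answers to $m$ queries between vertices. The tracks share no edges, so these answers form a staircase of step $2t$. Lemma~\ref{lem:cert} and Theorem~\ref{thm:stair} give $m/3\leq2S$.
\end{proof}

A table of size $O(n^2)$ answers queries between vertices in constant time. For such queries in polylogarithmic time, the required space is therefore $n^{2}$ up to polylogarithmic factors.

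\section{Algorithms}
We give two data structures that complement Theorem~\ref{thm:hdd}. Here $d\geq2$ is fixed and $P$ is in general position. Both use the following identity. Let $z$ lie on no hyperplane of $H_P$, and let $A_z$ be the affine function that agrees with $D_P$ near $z$. Comparing the two functions term by term gives
\begin{equation}\label{eq:correct}
D_P(q)=A_z(q)+2\sum_{h\text{ strictly separates }q\text{ and }z}\dist(q,h).
\end{equation}

\subsection{HDD Queries in Small Space}
Let $n\leq S\leq n^d$, so that we may be unable even to list $H_P$. Put $r=S^{1/d}$. Chazelle \cite{Ch93} subdivides $\R^d$ into $O(r^d)$ simplices, the interior of each meeting $O(N/r)$ hyperplanes of $H_P$. His hierarchy of size $O(r^d)$ locates a point in $O(\log n)$ time. We keep this hierarchy but discard the lists of hyperplanes. For each simplex we store an interior point $z$ that lies on no hyperplane, together with $A_z$.

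We also store $P$ in a simplex range reporting structure. With $O(S)$ space, it answers a query in time $O(n^{1+\varepsilon}/S^{1/d})$ plus the output size \cite{CSW}. With $O(n)$ space, the first term can be taken to be $O(n^{1-1/d})$ \cite{Mat}.

Given $q$, we find a simplex that contains it and retrieve $z$. Every hyperplane in the sum \eqref{eq:correct} meets the interior of this simplex, so there are $O(N/r)$ of them. To list them, consider each of the $O(n^{d-1})$ subsets $Q\subset P$ of size $d-1$. Let $\Delta(Q,p,x)$ be the orientation determinant of the $d+1$ points $Q,p,x$. The hyperplane through $Q$ and $p$ strictly separates $q$ and $z$ exactly when
\[
\Delta(Q,p,q)\,\Delta(Q,p,z)<0.
\]
Both factors are affine in $p$. If one of them vanishes identically, we skip $Q$. Otherwise the points $p$ that we want lie in two wedges, each an intersection of two halfspaces, and $O(1)$ range queries report them. Only $O(1)$ points of $P$ lie on the boundaries of the wedges, and we discard those. Each separating hyperplane is found $d$ times, and we keep it only when $p$ has a larger index than all points of $Q$. Evaluating \eqref{eq:correct} then takes $O(N/r)$ time. We have shown the following.

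\begin{theorem}\label{thm:upper}
For fixed $d\geq2$ and $\varepsilon>0$, and for $n\leq S\leq n^d$, HDD queries can be answered in $O(n^{d+\varepsilon}/S^{1/d})$ time using $O(S)$ space. With $O(n)$ space they can be answered in $O(n^{d-1/d})$ time.
\end{theorem}

\subsection{HDD Queries Along a Line}
The proof of Theorem~\ref{thm:hdd} uses only queries on one line. Fix any line, and sort the hyperplanes that cross it by their crossing points. Store this order in the integer memory, naming each hyperplane by $d$ indices. At every $\lceil N/S\rceil$th position in the order, store the corresponding affine function on the line, using two real cells. A query finds its position by binary search, recomputing each crossing point that it needs in constant time. It then corrects the nearest stored function by $O(N/S)$ terms, as in \eqref{eq:correct}. This gives the next bound.

\begin{theorem}
For fixed $d\geq2$ and $1\leq S\leq N$, HDD queries on a fixed line can be answered in $O(N/S+\log n)$ time using $O(S)$ real cells and $O(N)$ integers of $O(\log n)$ bits.
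\end{theorem}

For the queries used in its proof, Theorem~\ref{thm:hdd} is thus optimal up to a constant factor whenever $S\leq N/\log n$.

\section{Discussion and Directions for Future Research}
For unrestricted HDD queries, a gap remains between the lower bound $N/S$ and the upper bound of roughly $N/S^{1/d}$. Raising the lower bound in our model runs into a known obstacle. Let $P$ have integer coordinates, and consider the $\pm1$ matrix that records on which side of each hyperplane each cell of the arrangement lies. Suppose it is the sum of a rational matrix of rank $r$ and a matrix with at most $s$ nonzero entries per row. Then $(d+1)r$ real cells, together with integer tables, give query time $O(r+s+\log n)$. A polynomial improvement of Theorem~\ref{thm:hdd} for $S\leq\sqrt N$ would therefore prove that these matrices are far more rigid than the untouched-minor bound guarantees (see \cite{DGW}).

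For polygonal domains, de Berg, Miltzow and Staals \cite{BMS} conjecture that a superquadratic space bound may hold when the query points are arbitrary. We do not prove this, and our method cannot: once all distances between vertices are stored, every answer has a certificate of constant size. It is also open whether the factor $t^3$ in Theorem~\ref{thm:paths} is the right one.

Finally, our bounds depend on exactness. The inputs have short coordinates, but the thresholds in Lemma~\ref{lem:cert} may be arbitrarily close to the true answer. The results do not apply to approximate queries, or to a word RAM whose thresholds have bounded length. It would be interesting to know at what precision HDD and shortest path queries become as hard as their exact versions.

\end{document}
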